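# A SHORT PROOF OF CONSISTENCY FOR CROSS-VALIDATED NEAREST NEIGHBOR REGRESSION

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of Li's (1984) theorem that the cross-validated nearest neighbor estimate is consistent in average squared error at the design points. The regression function is continuous on a compact set in $R^p$. The errors are independent and centered, with bounded fourth moments and with variances eventually bounded away from zero. The weights are nonincreasing, and the largest weight tends to zero, uniformly in the sample size, as the number of neighbors grows. The design points need only be distinct.

**1. Introduction.** Let $f$ be a continuous function on a compact set $\mathscr X\subset R^p$, and let $\mathbf x_1,\mathbf x_2,\dots$ be distinct nonrandom points of $\mathscr X$. For $n\ge2$ we observe

$$y_i=f(\mathbf x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

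where the errors are independent, $E\varepsilon_i=0$ and $E\varepsilon_i^2=\sigma_i^2$. In vector form, $\mathbf y=\mathbf f+\varepsilon$. Dependence on $n$ will usually be left out of the notation.

For each $i$, list the $n$ design points as $\mathbf x_{i(1)},\dots,\mathbf x_{i(n)}$ in order of distance from $\mathbf x_i$, with any fixed rule for ties. Thus $i(1)=i$. Each $h\in H_n=\{1,\dots,n\}$ comes with nonnegative weights $W_{n,h}(k)$, supported on $1\le k\le h$ and summing to one. Define two $n\times n$ matrices by

$$\tilde M(h)_{i,i(k)}=W_{n,h}(k),\qquad M(h)_{i,i(k)}=W_{n,h}(k-1),\qquad 1\le i,k\le n,$$

where $W_{n,h}(0)=0$. Then $\tilde M(h)\mathbf y$ is the $h$ nearest neighbor estimate of $\mathbf f$, and $M(h)\mathbf y$ is its leave-one-out version. Cross-validation selects a minimizer $h_n^*$ of

$$\|\mathbf y-M(h)\mathbf y\|^2,\qquad h\in H_n,\tag{1.2}$$

and reports $\tilde M(h_n^*)\mathbf y$.

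Li (1984), building on the work of Wong (1983) for kernel estimates, showed that this procedure is consistent under conditions on the errors, the weights and the design. Li (1987) and Andrews (1991) obtained the finer property of asymptotic optimality under further conditions. Two devices used below, summing moment bounds over $h$ and comparing the risks of the full and leave-one-out estimates, appear in Li (1987). Closest in outline is the argument of Azadkia (2019), who used the Hanson–Wright inequality to concentrate (1.2) about its mean. Her result has exponential tail bounds, but it assumes uniform weights and i.i.d. sub-Gaussian errors, and it concerns only the risk of the leave-one-out estimate.

Our purpose is to prove Li's theorem from two moment formulas and the cone argument of Stone (1977), all of which are given in full. Write

$$\tilde L(h)=\frac1n\|\mathbf f-\tilde M(h)\mathbf y\|^2,\qquad \tilde R(h)=E\tilde L(h),\qquad R(h)=\frac1nE\|\mathbf f-M(h)\mathbf y\|^2 .$$

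Under the error condition (A.1) below and the weight conditions (A.2) and (A.3) of Section 2, we prove that

$$E\tilde L(h_n^*)\to0\qquad\text{as }n\to\infty.\tag{1.3}$$

In place of (1.2) we work with

$$V(h)=\frac1n\left(\|\mathbf y-M(h)\mathbf y\|^2-\|\varepsilon\|^2\right)=\frac1n\|\mathbf f-M(h)\mathbf y\|^2+\frac2n\langle\mathbf f-M(h)\mathbf y,\varepsilon\rangle,$$

which has the same minimizers. The inner product has mean zero because $M(h)$ has zero diagonal. Hence $EV(h)=R(h)$.

The proof consists of three statements. The last two concern only the nonrandom functions $R$ and $\tilde R$.

(T.1) $E\Delta_n\to0$, where $\Delta_n=\max_{h\in H_n}|V(h)-R(h)|+\max_{h\in H_n}|\tilde L(h)-\tilde R(h)|$.

(T.2) There is a constant $K$ such that $\tilde R(h)\le K(R(h)+1/n)$ for all $n$ and all $h\in H_n$.

(T.3) $\min_{h\in H_n}R(h)\to0$.

Indeed, for every $h\in H_n$,

$$R(h_n^*)\le V(h_n^*)+\Delta_n\le V(h)+\Delta_n\le R(h)+2\Delta_n.$$

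Therefore (T.2) gives

$$\tilde L(h_n^*)\le\tilde R(h_n^*)+\Delta_n\le K\Big(\min_{h\in H_n}R(h)+\frac1n\Big)+(2K+1)\Delta_n,\tag{1.4}$$

and (1.3) follows from (T.1) and (T.3).

Our condition on the errors is the same as Li's:

(A.1) For some positive constants $\mu$ and $\sigma$, $E\varepsilon_i^4\le\mu^4$ for all $i$, and $\liminf_{i\to\infty}\sigma_i^2>\sigma^2$.

**2. Consistency results.** The weights are required to satisfy two conditions.

(A.2) $W_{n,h}(1)\ge\dots\ge W_{n,h}(h)\ge0$, these numbers sum to one, and $W_{n,h}(k)=0$ for $k>h$.

(A.3) There is a sequence $a_h\to0$ such that $W_{n,h}(1)\le a_h$ for all $n$ and all $h\in H_n$.

Assume (A.1)–(A.3). For given $n$ and $h$, abbreviate $M=M(h)$, $\tilde M=\tilde M(h)$, $W=W_{n,h}$ and $w=W(1)$. Let $F=\sup_{\mathscr X}|f|$, and note that $\sigma_i^2\le\mu^2$. The letter $C$ denotes constants that depend on neither $n$ nor $h$.

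Both matrices have entries in $[0,w]$ and row sums at most one. The row sums equal one, except possibly for $M(n)$. The column sums are also bounded; the short proof is in the Appendix.

LEMMA 2.1. *Under* (A.2), *every column sum of $M$ and of $\tilde M$ is at most a constant $\gamma$ that depends only on $p$.*

PROOF OF (T.1). Put $\mathbf b=\mathbf f-M\mathbf f$ and $\tilde{\mathbf b}=\mathbf f-\tilde M\mathbf f$. The coordinates of both vectors lie in $[-2F,2F]$. Expanding the squares gives

$$\begin{aligned}
nV(h)&=\|\mathbf b\|^2+\langle2(I-M)'\mathbf b,\varepsilon\rangle+\langle(M'M-2M)\varepsilon,\varepsilon\rangle,\\
n\tilde L(h)&=\|\tilde{\mathbf b}\|^2-\langle2\tilde M'\tilde{\mathbf b},\varepsilon\rangle+\langle\tilde M'\tilde M\varepsilon,\varepsilon\rangle .
\end{aligned}$$

By Lemma 2.1, each entry $\sum_iM_{ij}M_{ik}$ of $M'M$ lies in $[0,\gamma w]$. The sum of these entries is $\sum_i(\sum_jM_{ij})^2\le n$. The same is true of $\tilde M'\tilde M$. So each of the two expansions is a constant plus $\langle\mathbf v,\varepsilon\rangle+\langle G\varepsilon,\varepsilon\rangle$, with nonrandom $\mathbf v$ and $G$ satisfying

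$$|v_j|\le4(1+\gamma)F,\qquad |G_{jk}|\le(\gamma+2)w,\qquad \sum_{j,k}|G_{jk}|\le3n.$$

By independence,

$$E\langle\mathbf v,\varepsilon\rangle^4=\sum_jv_j^4E\varepsilon_j^4+3\sum_{j\ne k}v_j^2v_k^2\sigma_j^2\sigma_k^2\le3\mu^4\|\mathbf v\|^4\le Cn^2.\tag{2.1}$$

Since the variables $\varepsilon_j\varepsilon_k$, $j\le k$, are uncorrelated,

$$\operatorname{Var}\langle G\varepsilon,\varepsilon\rangle=\sum_jG_{jj}^2\operatorname{Var}(\varepsilon_j^2)+\sum_{j<k}(G_{jk}+G_{kj})^2\sigma_j^2\sigma_k^2\le2\mu^4\sum_{j,k}G_{jk}^2\le Cna_h.\tag{2.2}$$

Now use $E\max_h|Z_h|\le(\sum_hE|Z_h|^q)^{1/q}$, with $q=4$ for the linear terms and $q=2$ for the centered quadratic terms. After division by $n$ this gives

$$E\Delta_n\le Cn^{-1/4}+C\Big(\frac1n\sum_{h=1}^na_h\Big)^{1/2}\to0.\qquad\square$$

PROOF OF (T.2). In order of distance, the entries in a row of $\tilde M-M$ are $w$ and the nonpositive numbers $W(k)-W(k-1)$, $2\le k\le n$. Their absolute values sum to $2w-W(n)\le2w$. Since $Ey_j^2\le F^2+\mu^2$, Minkowski's inequality shows that each coordinate of $(\tilde M-M)\mathbf y$ has second moment at most $4(F^2+\mu^2)w^2$. Hence

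$$\tilde R(h)\le2R(h)+8(F^2+\mu^2)w^2.\tag{2.3}$$

It remains to bound $w^2$ by the risk. Choose $m$ so that $\sigma_j^2\ge\sigma^2$ for $j>m$. Every row of $M$ contains an entry equal to $w$. By Lemma 2.1, the squared entries in the columns $j\le m$ sum to at most $m\gamma$. Keeping only the variance part of the risk, we get

$$R(h)\ge\frac1n\sum_{i,j}M_{ij}^2\sigma_j^2\ge\sigma^2\Big(w^2-\frac{m\gamma}n\Big).\tag{2.4}$$

Together, (2.3) and (2.4) give (T.2). □

PROOF OF (T.3). Fix $\eta>0$, and choose $r>0$ so that $|f(\mathbf x)-f(\mathbf z)|\le\eta$ whenever $\mathbf x,\mathbf z\in\mathscr X$ and $\|\mathbf x-\mathbf z\|\le r$. Split $\mathscr X$ into a finite number $J$ of cells of diameter at most $r$. Take $h=\lfloor\sqrt n\rfloor<n$, so that the rows of $M$ sum to one.

If the cell of $\mathbf x_i$ contains more than $h$ of the $n$ design points, then $\|\mathbf x_{i(h+1)}-\mathbf x_i\|\le r$, and so $|(\mathbf f-M\mathbf f)_i|\le\eta$. The other cells contain at most $Jh$ design points in all. Thus

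$$R(h)=\frac1n\|\mathbf f-M\mathbf f\|^2+\frac1n\sum_{i,j}M_{ij}^2\sigma_j^2\le\eta^2+\frac{4F^2Jh}{n}+\mu^2a_h .$$

The right side tends to $\eta^2$, and $\eta$ is arbitrary. □

In view of (1.4), we have proved the following.

THEOREM. *In the model* (1.1), *let $f$ be continuous on the compact set $\mathscr X\subset R^p$ and let the design points be distinct. If* (A.1)–(A.3) *hold, then*

$$\frac1n\|\mathbf f-\tilde M(h_n^*)\mathbf y\|^2\to0$$

*in mean, and hence in probability.*

This contains the theorem of Li (1984), where the design points are also taken to be distinct. Li's condition (C.3) is (A.1), his (C.4) and (C.5) form (A.2), and his (C.7) is the case $a_h=\lambda_3h^{-(1/2+\lambda_4)}$ of (A.3). His design conditions (C.1) and (C.2) are not needed.

REMARK 1. Two observations account for the brevity of the proof.

First, subtracting $\|\varepsilon\|^2$ from (1.2) removes the identity matrix from the quadratic form. What remains has entries of order $w$, and this supplies the factor $a_h$ in (2.2). A variance bound is then enough to control all $n$ values of $h$, so no concentration inequality or truncation is required. Formula (2.1) replaces Li's proof of his (S.1), including the lemma on perturbation of neighbor ranks. Formula (2.2) replaces the combinatorial fourth moment bound behind his (S.2).

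Second, the two estimates differ by $O(w^2)$ in mean square, while by (2.4) the leave-one-out risk already controls $w^2$. We can therefore compare them at nonrandom $h$. Li's proof of his (S.4) compares them at $h_n^*$, which takes a uniform comparison of biases, a pathwise bound on the noise, and a separate proof that $h_n^*\to\infty$. None of these steps occurs here.

REMARK 2. When $h=n$, only $n-1$ neighbors are left after deletion. We have followed Li's definition of the matrix $M(n)$, in which the last weight goes unused. If one prefers to minimize (1.2) over $1\le h\le n-1$, the proof is unchanged.

## APPENDIX

PROOF OF LEMMA 2.1. This is the cone argument of Stone (1977), which also underlies Lemma 2.2 of Li (1984). Split the unit sphere of $R^p$ into a finite number $N$ of sets of diameter less than one. If nonzero vectors $\mathbf u$ and $\mathbf z$ have directions in the same set, then $2\langle\mathbf u,\mathbf z\rangle>\|\mathbf u\|\|\mathbf z\|$. If also $\|\mathbf u\|\le\|\mathbf z\|$, then

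$$\|\mathbf z-\mathbf u\|^2<\|\mathbf z\|^2+\|\mathbf u\|^2-\|\mathbf u\|\|\mathbf z\|\le\|\mathbf z\|^2.$$

Fix a column $j$, and sort the indices $i\ne j$ into $N$ groups according to the direction of $\mathbf x_i-\mathbf x_j$. List one group as $i_1,i_2,\dots$ in order of distance from $\mathbf x_j$. By the display, the $t$ points $\mathbf x_{i_1},\dots,\mathbf x_{i_t}$ are all strictly closer to $\mathbf x_{i_t}$ than $\mathbf x_j$ is. So $\mathbf x_j$ has rank at least $t+1$ in the list for $\mathbf x_{i_t}$, however ties are broken.

By (A.2), the $(i_t,j)$ entry of either matrix is at most $W(t)$. Each group therefore contributes at most $\sum_tW(t)\le1$ to the column sum. The diagonal entry is at most one, so $\gamma=N+1$ suffices. □

## REFERENCES

ANDREWS, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *J. Econometrics* **47** 359–377.

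AZADKIA, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.

LI, K.-C. (1984). Consistency for cross-validated nearest neighbor estimates in nonparametric regression. *Ann. Statist.* **12** 230–240.

LI, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* **15** 958–975.

STONE, C. J. (1977). Consistent nonparametric regression (with discussion). *Ann. Statist.* **5** 595–645.

WONG, W. H. (1983). On the consistency of cross-validation in kernel nonparametric regression. *Ann. Statist.* **11** 1136–1141.
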